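\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Normality under Exchangeable Misspecification:\\ A One-Swap Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference with the corrected generalized method of moments (GMM) estimators of \citet{kline} rests on a central limit theorem for linear combinations of sampling noise and exchangeable specification errors. This paper gives a short, self-contained proof of that theorem. I swap two specification errors and expand to first order. The resulting coefficient can be summed exactly, and it yields the differential equation of the normal characteristic function up to a small error. The proof uses no combinatorial central limit theorem, no concentration estimate, and no separate treatment of small variances. It also supplies an explicit error bound and requires three moments instead of four.

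\medskip
\noindent\textbf{Keywords:} Exchangeability, central limit theorem, misspecification.

\noindent\textbf{JEL codes:} C12, C13.
\end{abstract}

\newpage

Moment conditions that are slightly wrong can move a GMM estimator by as much as sampling noise does \citep{ags}. \citet{kline} models the errors in $m$ such conditions as exchangeable random variables and builds bias-corrected and empirical Bayes estimators on that premise. His Theorem 1 shows that estimators of this kind are asymptotically normal after studentization. The confidence intervals and specification tests in that paper all depend on it.

The difficulty in the theorem is to show that a weighted sum of exchangeable errors is nearly normal. The original proof imports this fact from \citet[Theorem 4.1]{hajek}, whose result concerns deterministic arrays standardized to unit variance. In the GMM problem the errors are random and their variance may vanish. The proof therefore conditions on order statistics and splits the sample space at a variance threshold. Above the threshold it checks three array conditions and passes to almost surely convergent subsequences. Below the threshold it uses a second argument. The threshold is then sent to zero.

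This paper replaces both H\'ajek's theorem and the reduction to it with one calculation. If the entries of $a\in\mathbb{R}^m$ and of $x\in\mathbb{R}^m$ each sum to zero, then
\begin{equation}\label{eq:key}
\sum_{j,k}a_jx_k\,(a_j-a_k)(x_k-x_j)=\|a\|^2\|x\|^2+(a\T x)^2 .
\end{equation}
The left side is the first-order coefficient that appears when two entries of $x$ are swapped inside a smooth function of $a\T x$. On the right, the first term is fixed by the realized variance of the errors, and the second is smaller on average by a factor of $m-1$. A normal approximation follows in a few lines. Since the variance never enters a denominator, the same inequality covers correct and incorrect specification. The outside tools are Taylor's theorem and L\'evy's continuity theorem.

Three lines of earlier work bear on the argument. The first is the classical theory of permutation statistics. \citet{ww} and \citet{hoeffding} established normality by computing moments of all orders. \citet{hajek} approximated the statistic in mean square by a sum of independent variables, to which the Lindeberg--Feller theorem applies. The proof below needs neither step.

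The second is Stein's method \citep{stein}, from which I take the idea of swapping two entries. Its applications to permutations include \citet{hochen}, \citet{bolthausen}, and \citet{chenfang}. Closest in setting is \citet[Theorem 4]{meckes}, who treats centered linear combinations of exchangeable variables. She applies an abstract approximation theorem and then uses fourth moments to control the conditional variance of the swap. The expository proof in \citet[Section 3.3.2]{han} has the same structure. I weight the swap asymmetrically, an option that appears in \citet{bj} and \citet[Section 4.1]{cr}. With these weights, identity \eqref{eq:key} makes the variance calculation unnecessary.

The third derives a differential equation for the characteristic function, a device associated with \citet{tikhomirov}. Closest in technique is \citet[Section 3]{roos}, whose opening swap and closing integration are essentially the ones used here. Between them he symmetrizes, which leads to further swaps and to sums over triples and quadruples of indices. Those steps are also removed by \eqref{eq:key}.

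Several of these papers handle general arrays and obtain Berry--Esseen bounds, which I do not attempt. Nor is the inequality in Lemma~\ref{lem:swap} new in kind: Roos proves more refined ones. The contribution is the short route through \eqref{eq:key} and the resulting proof of Kline's theorem. From the original proof I keep the separation of specification error from noise and the treatment of the noise.

Section~\ref{sec:prelim} sets out the model and compares its assumptions with Kline's. Section~\ref{sec:sums} states the normal approximation for exchangeable sums, and Section~\ref{sec:dist} states the theorem. Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains the entire proof. Appendix~\ref{app:remarks} verifies two side remarks on which the proof does not depend.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is the sample size, $m=m(n)\ge2$ the number of moment conditions, and $p$ the dimension of the target $\theta_0$. I write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm.

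\subsection{Exchangeable specification errors}

The scaled sample moments at $\theta_0$ equal $b+\varepsilon_n$, where $b\in\mathbb{R}^m$ collects the specification errors and $\varepsilon_n$ is sampling noise. The hyperparameters and the centered moment vector are
\[
\mu:=\frac1m\sum_{j}b_j,\qquad
\sigma^2:=\frac1{m-1}\sum_{j}(b_j-\mu)^2,\qquad
\eta_n:=(b-\mu1_m)+\varepsilon_n .
\]
Let $E_c[\cdot]:=E[\,\cdot\mid\mu,\sigma^2]$.

\begin{assumption}[Specification errors]\label{as:errors}
The model satisfies:

i) $b$ is independent of $\varepsilon_n$ at each $n$;

ii) $b$ is exchangeable and $\sup_nE|b_1|^3<\infty$;

iii) $m\to\infty$ and $p$ is fixed.
\end{assumption}

All three conditions follow from Assumptions 1 and 2 of \citet{kline}, under which fourth moments are bounded uniformly in $m$. The other parts of those assumptions, including $m^2/n\to0$, will not be needed.

\subsection{Sensitivity and studentization}

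Let $V$ be the limiting noise covariance, a nonrandom positive semidefinite $m\times m$ matrix, and let $Q:=I_m-1_m1_m\T/m$. An estimator is summarized by a $p\times m$ sensitivity matrix $\Lambda_\star$ with columns $\Lambda_{\star,j}$. This matrix may be nonrandom, as for the bias-corrected estimator, or a function of the hyperparameters, as for the empirical Bayes estimator. Define
\[
V_\star:=\Lambda_\star(V+\sigma^2Q)\Lambda_\star\T,\qquad
\zeta_n:=V_\star^{-1/2}\Lambda_\star\eta_n,\qquad
\xi_n:=(\Lambda_\star V\Lambda_\star\T)^{-1/2}\Lambda_\star\varepsilon_n .
\]

\begin{assumption}[Sensitivity]\label{as:sens}
The rows of $\Lambda_\star$ sum to zero, and:

i) $\Lambda_\star V\Lambda_\star\T$, and hence $V_\star$, is positive definite for large $m$, and $\|\Lambda_\star\|_2=O_p(1)$;

ii) $\xi_n\overset{d}{\to}N(0,I_p)$ given the hyperparameters;

iii) $\ell_n:=\max_j\Lambda_{\star,j}\T V_\star^{-1}\Lambda_{\star,j}=o_p(1)$;

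iv) $1/\lambda_{\min}(V_\star)=O_p(1)$.
\end{assumption}

This is Assumption 5 of \citet{kline}, with the bounds required only in probability and the clause $\sigma^2=O_p(1)$ omitted. Condition (ii) means that the Prokhorov distance between $N(0,I_p)$ and the law of $\xi_n$ given $(\mu,\sigma^2)$ tends to zero in probability.

\begin{rem}[Conditioning in the noise assumption]\label{rem:reading}
For nonrandom $\Lambda_\star$, the vector $\xi_n$ is independent of $b$, so condition (ii) is ordinary convergence in distribution. For random $\Lambda_\star$, it spells out Kline's standing convention of conditioning implicitly on $(\mu,\sigma^2)$. His proof uses the condition in this form when it takes the limit of the conditional characteristic function of $\xi_n$. Appendix~\ref{app:remarks} shows that the conditioning cannot be dropped.
\end{rem}

\section{Weighted sums of exchangeable errors}\label{sec:sums}

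Given the hyperparameters, the centered errors are exchangeable, sum to zero, and have a known length. The next lemma uses only these three properties.

\begin{lem}\label{lem:swap}
Let $x\in\mathbb{R}^m$, $m\ge2$, be exchangeable with $1_m\T x=0$ and $\|x\|^2=(m-1)\sigma^2$ for a constant $\sigma^2\ge0$. Let $a\in\mathbb{R}^m$ be nonrandom with $1_m\T a=0$. Put
\[
S:=a\T x,\qquad s^2:=\sigma^2\|a\|^2,\qquad L:=E|x_1|^3\sum_j|a_j|^3 .
\]
Then $E[S^2]=s^2$ and
\[
\big|E[e^{iS}]-e^{-s^2/2}\big|\le\frac{s^2}{m}+11L .
\]
\end{lem}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The lemma compares $S$ with $N(0,s^2)$ and makes no claim about $S/s$. That ratio can be far from normal when $s$ is small, which is why a standardized limit theorem calls for a variance threshold.

\begin{rem}[Why the weights are asymmetric]
Swapping $x_j$ and $x_k$ adds $D_{jk}:=(a_j-a_k)(x_k-x_j)$ to $S$. The usual exchangeable-pair argument gives this swap the weight $D_{jk}/4$ and arrives at
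\[
\frac14\sum_{j,k}D_{jk}^2=\frac m2\sum_ja_j^2x_j^2+\frac12\|a\|^2\|x\|^2+S^2 .
\]
The first term on the right is random and of leading order, so its fluctuations must be controlled. With the weight $a_jx_k$ one arrives at \eqref{eq:key}, where that term is absent.
\end{rem}

\section{Distribution theory}\label{sec:dist}

The approximation error for $\zeta_n$ depends on the leverage $\ell_n$ and on
\[
K_n:=\|V_\star^{-1/2}\Lambda_\star\|_2^2,\qquad
\tau_n:=E_c|b_1-\mu|^3,\qquad
\Delta_n(T):=\sup_{\|v\|\le T}\big|E_c[e^{iv\T\xi_n}]-e^{-\|v\|^2/2}\big| .
\]
Part (ii) of the following result contains Theorem 1 of \citet{kline}.

\begin{thm}\label{thm:clt}
Let Assumptions~\ref{as:errors} and~\ref{as:sens} hold.

(i) For large $m$ and each $t\in\mathbb{R}^p$, almost surely,
\begin{equation}\label{eq:bound}
\big|E_c[e^{it\T\zeta_n}]-e^{-\|t\|^2/2}\big|
\le\frac{\|t\|^2}{m}+11\|t\|^3\ell_n^{1/2}K_n\tau_n+\Delta_n(\|t\|),
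\end{equation}
and the right side is $o_p(1)$.

(ii) If $\sqrt n(\hat\theta_\star-\theta_0)=\Lambda_\star\eta_n+\tilde R_\star$ with $V_\star^{-1/2}\tilde R_\star=o_p(1)$, then
\[
\sqrt n\,V_\star^{-1/2}(\hat\theta_\star-\theta_0)\overset{d}{\to}N(0,I_p).
\]
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The first two terms of \eqref{eq:bound} come from the specification errors and the third from the noise. The realized variance may equal zero, drift toward zero, or have no limit at all.

\begin{rem}[Fixed hyperparameter values]
Consider a sequence of hyperparameter values along which $\ell_n\to0$, $K_n=O(1)$, and $\Delta_n(T)\to0$ for each $T$. By \eqref{eq:bound}, the conditional law of $\zeta_n$ converges to $N(0,I_p)$ if $\tau_n$ is bounded. This covers the conditional fourth-moment criterion in Remark 7 of \citet{kline}. The same conclusion holds if $\sigma^2\to0$, because by Lemma~\ref{lem:swap} the specification part of $t\T\zeta_n$ has conditional mean square at most $\sigma^2K_n\|t\|^2$.
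\end{rem}

\begin{rem}[Lindeberg form]\label{rem:lindeberg}
Changing the Taylor remainder estimate replaces $11L$ in Lemma~\ref{lem:swap} with
\[
16\sum_jE\big[\min\{|a_jx_1|^2,|a_jx_1|^3\}\big].
\]
This version implies the sufficiency half of H\'ajek's theorem, which is the half the original proof cites. It also shows that the convergence statements of Theorem~\ref{thm:clt} for $\zeta_n$ and $\hat\theta_\star$ survive if the third-moment bound is weakened to uniform integrability of $b_1^2$ over $n$. Appendix~\ref{app:remarks} gives the details.
\end{rem}

\section{Conclusion}\label{sec:conc}

Kline's framework centers both the sensitivity weights and the specification errors, and it studentizes at the realized variance. These features lead directly to normality. The two centerings remove the cross terms in \eqref{eq:key}, and the realized variance fixes its leading term. The argument concerns the general limit theorem only. Showing that a particular estimator has a negligible remainder $\tilde R_\star$ is a separate task, addressed for the two corrected estimators by Corollary 1 of \citet{kline}.

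\begin{thebibliography}{99}

\bibitem[Andrews et al.(2017)]{ags}
Andrews, I., M. Gentzkow, and J. M. Shapiro (2017). Measuring the sensitivity of parameter estimates to estimation moments. \emph{Quarterly Journal of Economics} 132, 1553--1592.

\bibitem[Barbour and Janson(2009)]{bj}
Barbour, A. D. and S. Janson (2009). A functional combinatorial central limit theorem. arXiv:0907.0347.

\bibitem[Bolthausen(1984)]{bolthausen}
Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 66, 379--386.

\bibitem[Chen and Fang(2015)]{chenfang}
Chen, L. H. Y. and X. Fang (2015). On the error bound in a combinatorial central limit theorem. \emph{Bernoulli} 21, 335--359.

\bibitem[Chen and R\"ollin(2010)]{cr}
Chen, L. H. Y. and A. R\"ollin (2010). Stein couplings for normal approximation. arXiv:1003.6039.

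\bibitem[H\'ajek(1961)]{hajek}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Annals of Mathematical Statistics} 32, 506--523.

\bibitem[Han(2024)]{han}
Han, F. (2024). An introduction to permutation processes (version 0.5). arXiv:2407.09664.

\bibitem[Ho and Chen(1978)]{hochen}
Ho, S.-T. and L. H. Y. Chen (1978). An $L_p$ bound for the remainder in a combinatorial central limit theorem. \emph{Annals of Probability} 6, 231--249.

\bibitem[Hoeffding(1951)]{hoeffding}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.

\bibitem[Kline(2026)]{kline}
Kline, P. (2026). Repairing locally misspecified GMM: An empirical Bayes approach. arXiv:2608.23925.

\bibitem[Meckes(2007)]{meckes}
Meckes, E. (2007). Two multivariate central limit theorems. arXiv:0706.0844.

\bibitem[Roos(2022)]{roos}
Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: The characteristic function method. \emph{Teoriya Veroyatnostei i ee Primeneniya} 67, 150--175. arXiv:2004.11739.

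\bibitem[Stein(1986)]{stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Tikhomirov(1980)]{tikhomirov}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Wald and Wolfowitz(1944)]{ww}
Wald, A. and J. Wolfowitz (1944). Statistical tests based on permutations of the observations. \emph{Annals of Mathematical Statistics} 15, 358--372.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

I use L\'evy's continuity theorem in its standard form. Probability laws on $\mathbb{R}^p$ converge weakly to a given law if and only if their characteristic functions converge pointwise to its characteristic function, and the convergence is then uniform on bounded sets. Double sums run over all $1\le j,k\le m$, including $j=k$.

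\subsection*{Proof of Lemma~\ref{lem:swap}}
\begin{proof}
The vector $x$ is bounded, so every expectation below exists.

\medskip\noindent\textbf{The swap.}
Let $f:\mathbb{R}\to\mathbb{C}$ be smooth with $f''$ bounded. Swapping $x_j$ and $x_k$ preserves the law of $x$ and adds $D_{jk}=(a_j-a_k)(x_k-x_j)$ to $S$. Hence $E[x_jf(S)]=E[x_kf(S+D_{jk})]$. Multiply by $a_j/m$ and sum over $j$ and $k$:
\[
E[Sf(S)]=\frac1m\sum_{j,k}E\big[a_jx_kf(S+D_{jk})\big].
\]
Expand $f$ to first order around $S$. Because $a$ and $x$ each sum to zero, $\sum_{j,k}a_jx_k=0$ and
\[
\sum_{j,k}a_jx_kD_{jk}
=\sum_{j,k}\big(a_j^2x_k^2-a_j^2x_jx_k-a_ja_kx_k^2+a_jx_ja_kx_k\big)
=\|a\|^2\|x\|^2+S^2 .
\]
This is \eqref{eq:key}. Since $\|a\|^2\|x\|^2=(m-1)s^2$, Taylor's theorem gives
\begin{equation}\label{eq:stein}
E[Sf(S)]=s^2E[f'(S)]+\frac1mE\big[(S^2-s^2)f'(S)\big]+R,
\end{equation}
where
\[
|R|\le\frac{\sup|f''|}{2m}\sum_{j,k}|a_j|(a_j-a_k)^2\,E\big[|x_k|(x_k-x_j)^2\big]\le32L\sup|f''| .
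\]
The last step applies $|y|(y-z)^2\le4(|y|^3+|z|^3)$ to each factor.

\medskip\noindent\textbf{The differential equation.}
Taking $f(z)=z$ in \eqref{eq:stein} gives $(1-1/m)(E[S^2]-s^2)=0$. Thus $E[S^2]=s^2$ and $E|S^2-s^2|\le2s^2$. Now take $f(z)=e^{iuz}$ with $0\le u\le1$, and write $\phi(u):=E[e^{iuS}]$. As $\phi'(u)=iE[Se^{iuS}]$, equation \eqref{eq:stein} yields
\[
|\phi'(u)+us^2\phi(u)|\le\frac{2us^2}{m}+32u^2L .
\]
Integrating the derivative of $e^{-(1-u^2)s^2/2}\phi(u)$ over $[0,1]$ then gives
\[
\big|\phi(1)-e^{-s^2/2}\big|
=\left|\int_0^1e^{-(1-u^2)s^2/2}\big(\phi'(u)+us^2\phi(u)\big)\,du\right|
\le\frac{s^2}{m}+\frac{32}{3}L. \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Fix $t\in\mathbb{R}^p$ and set
\[
x:=b-\mu1_m,\qquad
a:=\Lambda_\star\T V_\star^{-1/2}t,\qquad
v:=(\Lambda_\star V\Lambda_\star\T)^{1/2}V_\star^{-1/2}t,\qquad
s^2:=\sigma^2\|a\|^2 .
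\]
From $\Lambda_\star1_m=0$ it follows that $1_m\T a=0$ and $V_\star=\Lambda_\star V\Lambda_\star\T+\sigma^2\Lambda_\star\Lambda_\star\T$. Therefore
\[
t\T\zeta_n=a\T x+v\T\xi_n,\qquad s^2+\|v\|^2=\|t\|^2 .
\]

\noindent\textbf{Part (i).}
Condition on $(\mu,\sigma^2)$, which fixes $\Lambda_\star$, $a$, and $v$. The vector $x$ remains exchangeable because $(\mu,\sigma^2)$ is a symmetric function of $b$. It is conditionally independent of $\xi_n$ because $\varepsilon_n$ is independent of $b$. The conditional characteristic function therefore factors. All factors have modulus at most one, so
\[
\big|E_c[e^{it\T\zeta_n}]-e^{-\|t\|^2/2}\big|
\le\big|E_c[e^{ia\T x}]-e^{-s^2/2}\big|+\big|E_c[e^{iv\T\xi_n}]-e^{-\|v\|^2/2}\big| .
\]
The second term is at most $\Delta_n(\|t\|)$. Apply Lemma~\ref{lem:swap} to the first, using $s^2\le\|t\|^2$ and
\[
\sum_j|a_j|^3\le\|a\|^2\max_j|a_j|\le\|t\|^3K_n\ell_n^{1/2}.
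\]
This proves \eqref{eq:bound}.

Assumption~\ref{as:sens} gives $\ell_n=o_p(1)$ and $K_n\le\|\Lambda_\star\|_2^2/\lambda_{\min}(V_\star)=O_p(1)$. By Minkowski's inequality, $E[\tau_n]=E|b_1-\mu|^3\le8E|b_1|^3$, so $\tau_n=O_p(1)$. Assumption~\ref{as:sens}.ii and the uniformity in L\'evy's theorem give $\Delta_n(\|t\|)=o_p(1)$. Since $m\to\infty$, the right side of \eqref{eq:bound} is $o_p(1)$.

\medskip\noindent\textbf{Part (ii).}
The left side of \eqref{eq:bound} is at most two and tends to zero in probability, so its mean tends to zero. Hence $E[e^{it\T\zeta_n}]\to e^{-\|t\|^2/2}$ for every $t$, and $\zeta_n\overset{d}{\to}N(0,I_p)$. The studentized estimator equals $\zeta_n+o_p(1)$ and has the same limit.
\end{proof}

\section{Verifying the side remarks}\label{app:remarks}

\subsection*{Remark~\ref{rem:reading}: an unconditional noise limit is not enough}

Let $\varphi$ be the standard normal density and $h(z):=\frac14\sin z-\frac18e^{3/2}\sin2z$. The function $h$ is odd, $|h|<1$, $\int zh\varphi=0$, and $\gamma:=\int z^3h\varphi=\frac34e^{-1/2}$. Variables $Z_\pm$ with densities $(1\pm h)\varphi$ thus have mean zero, variance one, and third moments $\pm\gamma$.

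Take $p=1$, $V=I_m$, and $m$ divisible by four. Choose orthonormal vectors $w_+$ and $w_-$, orthogonal to $1_m$, with all entries of modulus $m^{-1/2}$. Extend them to an orthonormal basis. In that basis, let $\varepsilon_n$ have independent coordinates, equal to $Z_\pm$ along $w_\pm$ and standard normal elsewhere. Independently, toss a fair coin. On heads, set $b=0$ and $\Lambda_\star=w_+\T$. On tails, let $b$ be a uniform permutation of $\sqrt{m-1}\,w_+$ and set $\Lambda_\star=w_-\T$. The two cases have $\sigma^2=0$ and $\sigma^2=1$, so $\Lambda_\star$ is a function of $\sigma^2$.

Unconditionally, $\xi_n$ is exactly $N(0,1)$, and all other parts of Assumptions~\ref{as:errors} and~\ref{as:sens} hold. By Lemma~\ref{lem:swap}, however, $\zeta_n$ converges to an equal mixture of the laws of $Z_+$ and $(Z_-+Z)/\sqrt2$, where $Z$ is an independent standard normal. This limit has third moment $\gamma(1-2^{-3/2})/2\ne0$.

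\subsection*{Remark~\ref{rem:lindeberg}: the Lindeberg form}

Write $\psi(z):=\min\{|z|^2,|z|^3\}$ and $L^*:=\sum_jE[\psi(a_jx_1)]$. Let $M_{jk}$ be the largest of $|a_jx_j|$, $|a_jx_k|$, $|a_kx_j|$, and $|a_kx_k|$, so that $|D_{jk}|\le4M_{jk}$. For $0\le u\le1$, the inequality $|e^{iz}-1-iz|\le\min\{2|z|,z^2/2\}$ gives
\[
|a_jx_k|\,\big|e^{iuD_{jk}}-1-iuD_{jk}\big|\le8u\,\psi(M_{jk}).
\]
Bounding $\psi(M_{jk})$ by the sum of $\psi$ over the four products yields $\sum_{j,k}E[\psi(M_{jk})]\le4mL^*$. Thus $|R|\le32uL^*$ in \eqref{eq:stein} when $f(z)=e^{iuz}$, and integration gives the bound $s^2/m+16L^*$.

Suppose $x$ is a uniform permutation of a fixed centered vector $c$, scaled so that $s=1$. For every $\omega>0$,
\[
L^*\le\omega+\frac1m\sum_{j,k}(a_jc_k)^2\,\mathbf{1}\{|a_jc_k|>\omega\}.
\]
H\'ajek's Lindeberg condition sends the last term to zero for each $\omega$. Hence $L^*\to0$. Applying the bound to $ua$ for each real $u$, and using $\psi(uz)\le\max\{1,|u|^3\}\psi(z)$, gives $S\overset{d}{\to}N(0,1)$.

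Finally, in the setting of Theorem~\ref{thm:clt}, the conditional version of $L^*$ satisfies, for every $C>0$,
\[
L^*\le\|t\|^2K_n\Big(C^3\|t\|\ell_n^{1/2}+E_c\big[x_1^2\,\mathbf{1}\{|x_1|>C\}\big]\Big).
\]
If $b_1^2$ is uniformly integrable over $n$, so is $x_1^2\le2b_1^2+2m^{-1}\sum_jb_j^2$. Letting $n\to\infty$ and then $C\to\infty$, Markov's inequality gives $L^*=o_p(1)$. The rest of the proof is unchanged.

\end{document}
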